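# DENSITY ESTIMATION FROM REPEATED OBSERVATIONS IN A MULTIPLICATIVE CENSORING MODEL WITH SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ i.i.d. positive variables $X_i$ is recorded $k$ times, as $Y_{i,j}=X_iU_{i,j}$, with independent noises uniform on $[1-a,1+a]$. Comte and Dion used such repetitions to estimate $a$. We ask what they are worth for the density itself. The target is the density of $\log X_1$, with Sobolev regularity $\beta>0$, and the loss is the integrated squared error. For fixed $a$, a second reading improves the minimax rate from $n^{-2\beta/(2\beta+3)}$ to $(n\log n)^{-2\beta/(2\beta+3)}$. We determine the minimax risk with its exact constant, uniformly over $k\geq2$ and over $a$ bounded away from one, and we attain it without knowing $a$ or the regularity. For fixed $k\ge 2$, the level $a$ is estimated at rate $\sqrt{n\log n}$. Among noise densities that are smooth on $[1-a,1+a]$, positive inside and of finite order at the endpoints, the logarithmic gain occurs exactly when the two orders agree. For some noise densities of bounded variation, a second reading gains a power of $n$.

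**AMS Subject Classification** 62G07 – 62G20 – 62N01

**Keywords.** Exact minimax constant. Model selection. Multiplicative noise. Repeated observations.

## 1. Introduction

The observations studied in this paper are

$$Y_{i,j}=X_iU_{i,j},\quad i=1,\dots,n,\quad j=1,\dots,k,\qquad U_{i,j}\sim\mathcal U_{[1-a,1+a]},\quad 0<a<1.\tag{1.1}$$

The $X_i$ have an unknown density $f$ on $(0,\infty)$, and all the $X_i$ and $U_{i,j}$ are independent. Such data arise when a quantity is reported several times with a bounded relative error. They also arise when a confidential file, masked by noise multiplication as in Sinha et al. [2011], is released more than once.

The case $k=1$ is the model of Comte and Dion [2016], a symmetric variant of the multiplicative censoring of Vardi [1989]. They estimate $f$ and the survival function by Laguerre projection, and the density of $\log X_1$ by Fourier deconvolution. On a Sobolev ball of index $\beta$, their bound for the second method has order $n^{-2\beta/(2\beta+3)}$. They take $k=2$ only to obtain a $\sqrt n$-consistent moment estimator of $a$, which is then inserted in the procedure designed for one reading.

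Repetitions usually play this role in deconvolution: see Li and Vuong [1998], Delaigle et al. [2008], Comte and Kappus [2015] and Capitao-Miniconi et al. [2024]. They serve to learn the noise, and the benchmark is the rate for one reading with known noise (Fan [1991]). Delaigle et al. [2008] also extend the classical lower bound to replicated data within their framework. For multiplicative noise, the one-reading theory is developed by Belomestny and Goldenshluger [2020] and Brenner Miguel et al. [2021]. Brenner Miguel et al. [2023] and Johannes and Siebel [2026] learn the noise from a separate sample.

Our question is whether repetitions improve the rate when the noise is already known. In model (1.1) they do, for the following reason. The readings of one unit confine it to the bracket

$$\frac{\max_jY_{i,j}}{1+a}\le X_i\le\frac{\min_jY_{i,j}}{1-a}.\tag{1.2}$$

The logarithmic length $W_i$ of this bracket is observed, is independent of $X_i$, and has a density that vanishes linearly at zero. A bracket of length $w$ carries information of order $\min\{1,(tw)^{-2}\}$ at frequency $t$. All dyadic ranges of lengths between $1/t$ and $1$ therefore contribute equally, and the total is $t^{-2}\log t$ instead of $t^{-2}$. We prove the following results.

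- When $\log U$ is bounded, and under a regularity condition, the exact asymptotic minimax risk for the density of $\log X_1$ is determined by one function $\Lambda$. It takes the place of the squared modulus of the characteristic function of the noise (Theorem 2.3).
- In model (1.1), with $k\ge2$ and $a$ fixed, the rate is $(n\log n)^{-2\beta/(2\beta+3)}$, with an explicit constant. We also give the order of the risk uniformly over $k\geq2$ and $a\le a_0<1$ (Theorem 2.5).
- On the same range, a data-driven estimator attains the exact minimax risk without knowing $a$ or the Sobolev ball (Theorem 2.6). For fixed $k\ge2$, an explicit estimator of $a$ converges at rate $\sqrt{n\log n}$ (Theorem 2.8).
- For other noise laws, the gain depends on the endpoints of the noise density, and it can be polynomial (Theorems 3.1 and 3.2).

The closest phenomenon known to us is in interval censoring, case 2, when the inspection times may be arbitrarily close. There the distribution function is estimated at a point at rate $(n\log n)^{-1/3}$, also because of short intervals: see Groeneboom and Wellner [1992], Birgé [1999] and Groeneboom and Ketelaars [2011]. Groeneboom and Jongbloed [2025] relate uniform deconvolution with one reading to interval censoring. We have not found the effect of repeated readings in this literature.

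Several tools are borrowed. Conditioning on differences goes back to Pitman [1939], and our weights are those of Delaigle and Meister [2008] for heteroscedastic errors. The filter and the least favourable variances are those of Pinsker [1980], and the lower bound uses the van Trees inequality in the manner of Gill and Levit [1995]. The rate $\sqrt{n\log n}$ for an endpoint where a density vanishes linearly was found by Woodroofe [1972].

Section 2 contains the estimators and the results for model (1.1). Section 3 treats other noise distributions, and Section 4 contains the proofs. The paper includes no numerical study.

## 2. Multiplicative denoising from repeated observations

**2.1. Notations.** Put $Z_{i,j}=\log Y_{i,j}$, $T_i=\log X_i$ and $\varepsilon_{i,j}=\log U_{i,j}$, so that $Z_{i,j}=T_i+\varepsilon_{i,j}$. We drop the index $i$ for a generic unit. The density of $T$ is $f_T(z)=e^zf(e^z)$. We write $h^*(t)=\int e^{\mathrm itz}h(z)dz$, and $\|\cdot\|$ is the $\mathbb L^2$ norm. An estimator $\widehat f_T$ gives $\widehat f(x)=\widehat f_T(\log x)/x$, and

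$$\|\widehat f_T-f_T\|^2=\int_0^\infty(\widehat f(x)-f(x))^2\,x\,dx .$$

Fix $\beta,L>0$ and set $\|h\|_\beta^2=(2\pi)^{-1}\int|t|^{2\beta}|h^*(t)|^2dt$. Let $\mathcal W$ be the set of probability densities $h$ on $\mathbb R$ with $\|h\|_\beta^2\le L$. They satisfy $\|h\|^2\le L+1/\pi$. The minimax risk is

$$R_n=\inf_{\widehat f_T}\ \sup_{f_T\in\mathcal W}\mathbb E\|\widehat f_T-f_T\|^2,$$

where estimators may depend on $\beta$, $L$ and the noise law. In model (1.1) we write $R_n(k,a)$. The relation $x\asymp y$ means that $x/y$ stays between two positive constants. Finally, set

$$\theta=\log\frac{1+a}{1-a},\qquad\kappa=\frac k\theta,\qquad\lambda=\frac{k(k-1)}{4\sinh^2(\theta/2)}=\frac{k(k-1)(1-a^2)}{4a^2}.$$

Thus $a=\tanh(\theta/2)$, and $\kappa\asymp k/a$ when $a\le a_0<1$.

**2.2. Estimation strategy.** We first allow any known law for the i.i.d. errors. The vector $D=(Z_j-Z_1)_{2\le j\le k}$ is observed and depends only on the errors. Let $\mu_D$ be the conditional law of $\varepsilon_1$ given $D$, let $\phi_D$ be its characteristic function, and define

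$$\Lambda(t)=\mathbb E|\phi_D(t)|^2.\tag{2.1}$$

For $k=1$, this is $|\mathbb Ee^{\mathrm it\varepsilon_1}|^2$. Since $\mathbb E[e^{\mathrm itZ_1}\mid D]=f_T^*(t)\phi_D(t)$, the statistic

$$\widehat\Phi(t)=\frac1{n\Lambda(t)}\sum_{i=1}^n\overline{\phi_{D_i}(t)}\,e^{\mathrm itZ_{i,1}}\tag{2.2}$$

is unbiased for $f_T^*(t)$ wherever $\Lambda(t)>0$. For $\ell>0$, let $\widehat f_{T,\ell}$ be the function with Fourier transform $(1-|t/\ell|^\beta)_+\widehat\Phi(t)$.

In model (1.1) the weights are explicit. Put

$$V=\max_jZ_j-\min_jZ_j,\qquad W=\theta-V,\qquad S=\tfrac12\big(\max_jZ_j+\min_jZ_j\big)+\log\cosh(\theta/2).$$

On the logarithmic scale, $W$ is the length of the bracket (1.2) and $S$ is its midpoint. Let $\xi=S-T$.

**Lemma 2.1.** *In model (1.1) with $k\ge2$, the conditional density of $\xi$ given $D$ is proportional to $e^{ku}$ on $[-W/2,W/2]$. Hence $\mathbb E[e^{s\xi}\mid D]=\varphi_W(s)$ for complex $s\ne-k$, where*

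$$\varphi_w(s)=\frac k{k+s}\,\frac{\sinh((k+s)w/2)}{\sinh(kw/2)}.\tag{2.3}$$

*The summands in (2.2) are $\overline{\varphi_{W_i}(\mathrm it)}\,e^{\mathrm itS_i}$. The density of $W$ on $(0,\theta)$ is*

$$p_W(w)=\frac{2\lambda}k\sinh(kw/2)\,r(w)^{k-2},\qquad r(w)=\frac{\sinh((\theta-w)/2)}{\sinh(\theta/2)}.\tag{2.4}$$

**2.3. Risk bound and minimax risk.** Suppose that $\Lambda>0$ on $\mathbb R$. Define $\ell_n$ and $\rho_n$ by

$$\frac1{\pi n}\int_0^{\ell_n}\frac{t^\beta(\ell_n^\beta-t^\beta)}{\Lambda(t)}dt=L,\qquad\rho_n=\frac1{\pi n}\int_0^{\ell_n}\frac{1-(t/\ell_n)^\beta}{\Lambda(t)}dt.\tag{2.5}$$

The first integral increases continuously from $0$ to $\infty$ with $\ell_n$, so the solution exists and is unique.

**Proposition 2.2.** *If $\Lambda>0$ and $f_T\in\mathcal W$, then*

$$\mathbb E\|\widehat f_{T,\ell}-f_T\|^2\le L\ell^{-2\beta}+\frac1{\pi n}\int_0^\ell\frac{(1-(t/\ell)^\beta)^2}{\Lambda(t)}dt.\tag{2.6}$$

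*For $\ell=\ell_n$, the right side equals $\rho_n$.*

This bound is asymptotically exact under the following assumption, in which $A\ge1$.

**(A)** $|\varepsilon_1|\le A$ almost surely, $\Lambda>0$, and

$$\frac1A\le\frac{\Lambda(s)}{\Lambda(t)}\le A\Big(\frac{1+t}{1+s}\Big)^A\qquad\text{for }0\le s\le t.\tag{2.7}$$

**Theorem 2.3.** *Fix $A,\beta,L$. As $n\to\infty$, $R_n/\rho_n\to1$, uniformly over all $k\ge1$ and all noise laws for which (A) holds. Moreover, with constants depending only on $A,\beta,L$,*

$$\rho_n\asymp\ell_n^{-2\beta},\qquad\ell_n^{2\beta+1}\asymp n\Lambda(\ell_n).\tag{2.8}$$

It remains to compute $\Lambda$. Let $H(x)=x^{-2}\log(1+x^2)$, with $H(0)=1$.

**Lemma 2.4.** *In model (1.1) with $k\geq2$,*

$$\Lambda(t)=\frac{k^2+J(t)}{k^2+t^2},\qquad J(t)=2k\lambda\int_0^\theta\frac{\sin^2(tw/2)}{\sinh(kw/2)}\,r(w)^{k-2}dw.\tag{2.9}$$

*For fixed $k$ and $a$, $t^2\Lambda(t)=2\lambda\log t+O(1)$ as $t\to\infty$. If $a\le a_0<1$, then, with constants depending only on $a_0$:*

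*(i) $\Lambda(t)\asymp H(t/\kappa)$, and (A) holds;*

*(ii) $|\partial_\theta\log\Lambda(t)|\le C/\theta$;*

*(iii) $p_W(w)\le C\kappa^2w$ for all $w$, and $p_W(w)\ge c\kappa^2w$ for $w\le1/\kappa$.*

**Theorem 2.5.** *Consider model (1.1), and let*

$$\mathfrak C=\frac13\big((2\beta+3)L\big)^{\frac3{2\beta+3}}\Big(\frac\beta{\pi(\beta+3)}\Big)^{\frac{2\beta}{2\beta+3}}.$$

*(i) For fixed $a\in(0,1)$ and fixed $k\ge2$, as $n\to\infty$,*

$$R_n(1,a)\sim\mathfrak C\Big(\frac an\Big)^{\frac{2\beta}{2\beta+3}},\qquad R_n(k,a)\sim\mathfrak C\Big(\frac{2(2\beta+3)\,a^2}{k(k-1)(1-a^2)\,n\log n}\Big)^{\frac{2\beta}{2\beta+3}}.$$

*(ii) Fix $a_0<1$. Uniformly over $k\ge2$ and $0<a\le a_0$, we have $R_n(k,a)/\rho_n\to1$ and, for large $n$,*

$$R_n(k,a)\asymp n^{-\frac{2\beta}{2\beta+1}}+\Big(n\kappa^2\log\big(e+n\kappa^{-2\beta-1}\big)\Big)^{-\frac{2\beta}{2\beta+3}}.$$

By (i), $n$ units read $k$ times have asymptotically the same minimax risk as

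$$\frac{k(k-1)(1-a^2)}{2(2\beta+3)a}\;n\log n$$

units read once. With a large enough budget of readings, it is therefore better to read half as many units twice. By (ii), the noise-free rate is recovered exactly when $k/a$ is at least of order $n^{1/(2\beta+1)}$.

**2.4. Model selection with unknown $a$.** Let $k\ge2$ and let $n$ be large. Split the units into groups $I_1,I_2,I_3$, with $|I_1|=|I_3|=\lceil n/\log n\rceil$. Put $\widetilde\theta=\max_{i\in I_1}V_i$. Define $\widetilde\Lambda$ and $\widetilde S_i$ by replacing $\theta$ with $\widetilde\theta$ in (2.9) and in $S_i$. For $q=2,3$, set

$$\widetilde\varphi_i(t)=\varphi_{\widetilde\theta-V_i}(\mathrm it)\,\mathbb 1_{V_i<\widetilde\theta},\qquad\widetilde\Phi_q(t)=\frac1{|I_q|\widetilde\Lambda(t)}\sum_{i\in I_q}\overline{\widetilde\varphi_i(t)}\,e^{\mathrm it\widetilde S_i}.$$

Let $\mathcal M_n$ be the set of pairs $m=(\alpha,\ell)$ of positive numbers such that $n\alpha$ and $\ell$ are integers, $\alpha\le n$ and $\ell\le n\widetilde\Lambda(\ell)$. It has at most $n^3$ elements. Let $\widetilde f_m$ have Fourier transform $(1-|t/\ell|^\alpha)_+\widetilde\Phi_2(t)$, and select

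$$\widehat m=\underset{m\in\mathcal M_n}{\operatorname{argmin}}\Big\{\|\widetilde f_m\|^2-\frac1\pi\int\overline{\widetilde f_m^*}\,\widetilde\Phi_3+\operatorname{pen}(m)\Big\},\qquad\operatorname{pen}(m)=\frac{\sqrt\ell\,\log^7n}{n\widetilde\Lambda(\ell)}.\tag{2.10}$$

The procedure uses none of $a,a_0,\beta,L$. The logarithmic factor in the penalty is chosen for the proof and has not been calibrated.

**Theorem 2.6.** *In model (1.1), for all $\beta,L>0$ and $a_0<1$,*

$$\lim_{n\to\infty}\ \sup_{k\ge2,\ 0<a\le a_0}\ \frac{\sup_{f_T\in\mathcal W}\mathbb E\|\widetilde f_{\widehat m}-f_T\|^2}{R_n(k,a)}=1.$$

**2.5. Survival function estimation.** The logarithm also appears in the unweighted risks on $\mathbb R^+$ used by Comte and Dion [2016]. Here we take $a$ known and prove upper bounds only. For $|\operatorname{Re}s|\le1/2$, estimate $\mathbb E[X^s]$ by

$$\widehat M(s)=\frac1{n\,\mathbb E|\varphi_W(s)|^2}\sum_{i=1}^n\overline{\varphi_{W_i}(s)}\,e^{sS_i}.$$

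We invert with a Mellin cut-off, as in Brenner Miguel et al. [2021] and Brenner Miguel and Phandoidaen [2021]. With $s=1/2+\mathrm it$, the estimators of the survival function $\overline F$ of $X$ and of $f$ are

$$\widehat{\overline F}_\ell(x)=\frac1{2\pi}\int_{-\ell}^\ell x^{-s}\frac{\widehat M(s)}s\,dt,\qquad\widehat f_\ell(x)=\frac1{2\pi}\int_{-\ell}^\ell x^{-s}\widehat M(s-1)\,dt.$$

Let $\overline F_\ell$ and $f_\ell$ be the same integrals computed with the true moments.

**Proposition 2.7.** *Fix $k\geq2$ and $a$ in model (1.1). There is $C=C(k,a)$ such that, for all $\ell\ge2$,*

$$\mathbb E\|\widehat{\overline F}_\ell-\overline F\|^2\le\|\overline F_\ell-\overline F\|^2+C\,\mathbb E[X]\frac{\ell}{n\log\ell}\qquad\text{if }\mathbb E[X]<\infty,$$

$$\mathbb E\|\widehat f_\ell-f\|^2\le\|f_\ell-f\|^2+C\,\mathbb E[X^{-1}]\frac{\ell^3}{n\log\ell}\qquad\text{if }f\in\mathbb L^2(\mathbb R^+)\text{ and }\mathbb E[X^{-1}]<\infty.$$

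**2.6. Estimation of $a$.** Let $g(\theta)=\int_0^\theta w^{-1}p_W(w)dw$, and let $V_{\max}=\max_{i\le n}V_i$. The equation

$$\frac1n\sum_{i=1}^n\frac1{x-V_i}=g(V_{\max})\tag{2.11}$$

has a unique root $\widehat\theta$ in $(V_{\max},\infty)$, since its left side decreases there from $\infty$ to $0$. Put $\widehat a=\tanh(\widehat\theta/2)$ and $\delta_n=(\lambda n\log n/2)^{-1/2}$.

**Theorem 2.8.** *Fix $k\ge2$ and $a\in(0,1)$ in model (1.1).*

*(i) Whatever the law of $X$,*

$$\sqrt{n\log n}\,(\widehat a-a)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{2a^2(1-a^2)}{k(k-1)}\Big).$$

*(ii) Suppose that $f_T>0$ is fixed and that $\log f_T$ is Lipschitz on $\mathbb R$. For each real $x$, the log-likelihood ratio of $\theta+x\delta_n$ against $\theta$ equals, under $\theta$,*

$$x\,\frac{\widehat\theta-\theta}{\delta_n}-\frac{x^2}2+o_P(1).$$

Statement (ii) is local asymptotic normality, with the normalized estimator as central sequence. For such densities, $\widehat a$ is thus efficient in the sense of Hájek and Le Cam, even if $f$ is known.

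## 3. Other noise distributions

For Vardi's noise $\mathcal U_{[0,1]}$, the variable $\max_j\varepsilon_j$ has conditional density $ke^{ku}$ on $(-\infty,0)$ given $D$. Hence $\Lambda(t)=k^2/(k^2+t^2)$, with no logarithm. The next result identifies the feature of symmetric noise that produces the gain. In this section, the noise law and $k$ are fixed and known.

**Theorem 3.1.** *Let $U$ have density $(u-1+a)^{\gamma_0-1}(1+a-u)^{\gamma_1-1}Q(u)$ on $[1-a,1+a]$. Here $\gamma_0,\gamma_1$ are positive integers, and $Q$ is positive and $C^\infty$ on the closed interval. Let $\gamma=\min(\gamma_0,\gamma_1)$. For $k\ge2$ and large $n$,*

$$R_n\asymp\begin{cases}(n\log n)^{-2\beta/(2\beta+2\gamma+1)}&\text{if }\gamma_0=\gamma_1,\\ n^{-2\beta/(2\beta+2\gamma+1)}&\text{if }\gamma_0\ne\gamma_1.\end{cases}$$

*For $k=1$ and large $n$, $R_n\ge c\,n^{-2\beta/(2\beta+2\gamma+1)}$ in both cases.*

The first case includes truncated normal noise and Epanechnikov noise. Outside this family, the decay of the characteristic function does not even determine the exponent.

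**Theorem 3.2.** *Let $U$ take values in $[1-a,1+a]$, and let $\log U$ have a density $f_\varepsilon$ of bounded variation on $\mathbb R$. The following statements hold for large $n$.*

*(i) For every fixed $k$, $R_n\ge c\,n^{-\beta/(\beta+1)}$.*

*(ii) There is such a noise with $|f_\varepsilon^*(t)|\asymp(1+|t|)^{-1}$, for which $R_n\asymp n^{-2\beta/(2\beta+3)}$ when $k=1$, and $R_n\le C(n^{-1}\log^4n)^{\beta/(\beta+1)}$ when $k=2$.*

## 4. Proofs

**4.1. Proof of Lemma 2.1.** The shifted errors $\varepsilon_j+\log\cosh(\theta/2)$ have density $e^u/(2\sinh(\theta/2))$ on $[-\theta/2,\theta/2]$. Their midrange is $\xi$ and their range is $V$. Each of them is $\xi$ plus a function of $D$, and they all lie in the interval exactly when $|\xi|\le W/2$. This gives the conditional density and (2.3). Since $Z_1-S=\varepsilon_1-\xi$ is a function of $D$, its phase cancels in the summands of (2.2).

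The minimum $x$ and the maximum $y$ of the shifted errors have joint density

$$k(k-1)\,e^{x+y}(e^y-e^x)^{k-2}\big/(2\sinh(\theta/2))^k.$$

So $(\xi,W)$ has density $\lambda e^{ku}r(w)^{k-2}$ on $\{|u|\le w/2,\ 0<w<\theta\}$. Integration in $u$ gives (2.4). □

**4.2. Proof of Proposition 2.2.** By (2.1), $\operatorname{Var}\widehat\Phi(t)\le1/(n\Lambda(t))$. Also $1-(1-|t/\ell|^\beta)_+\le|t/\ell|^\beta$. Plancherel's formula gives (2.6). The last assertion follows from (2.5) and the identity $x(1-x)+(1-x)^2=1-x$, with $x=(t/\ell_n)^\beta$. □

**4.3. Proof of Theorem 2.3.** We prove the lower bound with a majorant of $\Lambda$, as this is needed for Section 3.

**Lemma 4.1.** *Suppose that $|\varepsilon_1|\le A$ and $\Lambda\le\Gamma$. Assume that $\Gamma$ is even, positive and $C^1$, satisfies (2.7), and has $A^{-1}\le\Gamma(0)\le A$ and $|\Gamma'|\le A\Gamma$. Define $\ell_n,\rho_n$ by (2.5) with $\Gamma$ in place of $\Lambda$. Then (2.8) holds for $\Gamma$, and $R_n\ge(1-o(1))\rho_n$. The constants and the term $o(1)$ depend only on $A,\beta,L$.*

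For any even function $\Gamma$ satisfying (2.7),

$$\Gamma(t+u)\le A(1+|u|)^A\,\Gamma(t),\qquad t,u\in\mathbb R.\tag{4.1}$$

Now assume (A). The function $\Lambda$ is the characteristic function of the difference of two conditionally independent draws from $\mu_D$, and this difference lies in $[-2A,2A]$. Take a Schwartz function $K$ with $K^*=1$ on that interval. Then $\Lambda=\Lambda\star K$, so $\Lambda'=\Lambda\star K'$, and (4.1) gives $|\Lambda'|\le C(A)\Lambda$. Lemma 4.1 therefore applies to $\Gamma=\Lambda$ after enlarging $A$. Together with Proposition 2.2, this proves the theorem. □

**Proof of Lemma 4.1.** Write $\ell=\ell_n$. By (2.7), $1/\Gamma(t)\le A/\Gamma(\ell)$ on $[0,\ell]$, and $\Gamma(t)\asymp\Gamma(\ell)$ on $[\ell/2,\ell]$. Inserting this in (2.5) gives (2.8). Since $A^{-2}(1+t)^{-A}\le\Gamma(t)\le A^2$ for $t\ge0$, we also get

$$c\,n^{1/(2\beta+1+A)}\le\ell\le C\,n^{1/(2\beta+1)}.\tag{4.2}$$

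*Step 1: the perturbations.* Fix $\eta\in(0,1/8)$. Let $p_0$ be a smooth compactly supported density equal to $1-\eta$ on $[-\eta/4,1+\eta/4]$. Let $\chi$ be smooth and supported in $[0,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[\eta,1-\eta]$. The number $B\ge8A/\eta$ will be large, depending only on $A,\beta,L,\eta$. Below, $C$ depends only on $A,\beta,L$, while $C'$ and the terms $o(1)$ may also depend on $\eta$ and $B$.

Put $f_0(z)=B^{-1}p_0(z/B)$. For large $B$, $\|f_0\|_\beta\le\eta\sqrt L/16$. For the integers $j$ such that $t_j=\pi j/B$ belongs to $[\eta\ell,(1-\eta)\ell]$, define

$$e_j(z)=\sqrt{\frac2B}\cos(t_jz)\mathbb 1_{[0,B]}(z),\qquad\psi_j(z)=\sqrt{\frac2B}\,\frac d{dz}\Big(\chi(z/B)\frac{\sin(t_jz)}{t_j}\Big).$$

The $e_j$ are orthonormal and $\int\psi_j=0$. Integration by parts gives

$$\langle\psi_j,e_j\rangle=\frac2B\int_0^B\chi(z/B)\sin^2(t_jz)\,dz\ge1-4\eta.\tag{4.3}$$

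Moreover,

$$|\psi_j^*(t)|=\sqrt{\frac B2}\,\frac{|t|}{t_j}\,\big|\chi^*(B(t+t_j))-\chi^*(B(t-t_j))\big|.$$

Let $\omega(t)$ be either $\Gamma(t)$ or $|t|^{2\beta}$. Then $\omega(t)\le C\omega(t_j)(1+||t|-t_j|)^C$ for large $n$. Since $\chi^*$ decreases rapidly, the cross term in $|\psi_j^*|^2$ is negligible, and uniformly in $j$,

$$\frac1{2\pi}\int|\psi_j^*|^2\omega=\frac1{2\pi}\int\omega(t_j+v/B)|\chi^*(v)|^2dv+o(\omega(t_j)).$$

By (4.1) and the bound on $\Gamma'$, we have $\Gamma(t+u)\le\Gamma(t)\{1+A^2|u|(1+|u|)^A\}$. As $\|\chi\|\le1$, taking first $B$ and then $n$ large yields

$$\frac1{2\pi}\int|\psi_j^*|^2\Gamma\le(1+\eta)\Gamma(t_j),\qquad\|\psi_j\|_\beta^2\le(1+o(1))\,t_j^{2\beta}.\tag{4.4}$$

The rapid decrease of $\chi^*$ also gives, for the scalar product associated with $\|\cdot\|_\beta$,

$$|\langle\psi_j,\psi_{j'}\rangle_\beta|\le C'\ell^{2\beta}(1+|j-j'|)^{-1}.\tag{4.5}$$

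*Step 2: the prior.* Let the $\zeta_j$ be i.i.d., with a symmetric $C^1$ density supported on a compact interval, variance one and Fisher information at most $1+\eta$. A smoothly truncated and rescaled Gaussian has these properties. Put

$$\tau(t)=\frac{(\ell/t)^\beta-1}{n\Gamma(t)},\qquad\sigma_j^2=\frac{1-\eta}B\tau(t_j),\qquad b_j=\sigma_j\zeta_j,\qquad h_b=\sum_jb_j\psi_j.$$

There are at most $C'\ell$ indices, and $\sigma_j^2\le C'\ell^{-2\beta-1}$ by (2.8). On an interval of length $\pi/B$, the function $\Gamma$ varies by a factor of at most $e^{\pi A/B}$. By (2.5), $\pi^{-1}\int_0^\ell t^{2\beta}\tau(t)dt=L$. Comparing the sum with this integral and using (4.4), we obtain, for $B$ and then $n$ large,

$$\mathbb E\|h_b\|_\beta^2\le(1-\eta/2)L.$$

By (4.5),

$$\operatorname{Var}\|h_b\|_\beta^2\le C'\sum_{j,j'}\sigma_j^2\sigma_{j'}^2\langle\psi_j,\psi_{j'}\rangle_\beta^2\le C'/\ell .$$

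For each $z$, Hoeffding's inequality gives $\mathbb P(|h_b(z)|>\eta/(4B))\le2\exp(-\ell^{2\beta}/C')$. The function $h_b$ is supported in $[0,B]$ and has Lipschitz constant at most $C'\ell^2$, so a union bound over $C'\ell^2$ points controls its supremum. Therefore the event

$$G=\big\{\|h_b\|_\infty\le\eta/(2B),\ \ \|h_b\|_\beta\le(1-\eta/8)\sqrt L\big\}$$

has probability $1-o(1)$.

Let $G_j$ be the event that, for every value of $b_j$ in its support and with the other coordinates unchanged, $f_0+h_b\in\mathcal W$ and $\|h_b\|_\infty\le\eta/B$. This event does not depend on $b_j$. Changing one coordinate changes $\|h_b\|_\infty$ and $\|h_b\|_\beta$ by at most $C'\ell^{-1/2}$. Hence $G\subset G_j$ for all $j$ when $n$ is large.

*Step 3: the information bound.* Observing one unit is equivalent to observing $(Z_1,D)$. When $f_T=f_0+h_b$, the conditional density of $Z_1$ given $D$ is $(f_0+h_b)\star\mu_D$. Its derivative in $b_j$ is $\psi_j\star\mu_D$, which is supported in $[-A,B+A]$. On $G_j$, the density is at least $(1-2\eta)/B$ on that interval. The Fisher information of one unit for $b_j$ is thus at most

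$$\frac B{1-2\eta}\,\mathbb E\|\psi_j\star\mu_D\|^2=\frac B{1-2\eta}\cdot\frac1{2\pi}\int|\psi_j^*|^2\Lambda\le\frac{1+\eta}{1-2\eta}\,B\,\Gamma(t_j).$$

For any estimator, Bessel's inequality gives

$$\sup_{f_T\in\mathcal W}\mathbb E\|\widehat f_T-f_T\|^2\ge\sum_j\mathbb E\Big[\mathbb 1_{G_j}\,\mathbb E_{f_0+h_b}\langle\widehat f_T-f_0-h_b,e_j\rangle^2\Big].$$

Given the other coordinates, $\langle f_0+h_b,e_j\rangle$ is affine in $b_j$, with the slope (4.3). Apply Theorem A.1 to each term. For large $n$,

$$R_n\ge\mathbb P(G)\sum_j\frac{(1-4\eta)^2}{\frac{1+\eta}{1-2\eta}nB\Gamma(t_j)+(1+\eta)\sigma_j^{-2}}\ge\frac{1-C\eta}B\sum_j\frac{1-(t_j/\ell)^\beta}{n\Gamma(t_j)}.$$

We compare this sum with an integral as in Step 2. The omitted ranges $[0,\eta\ell]$ and $[(1-\eta)\ell,\ell]$ contribute at most $C\eta\ell/(n\Gamma(\ell))\le C\eta\rho_n$ to $\rho_n$. So $R_n\ge(1-C\eta)\rho_n$ for large $n$, and $\eta$ is arbitrary. □

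**4.4. Proof of Lemma 2.4.** Since $|\sinh(x+\mathrm iy)|^2=\sinh^2x+\sin^2y$,

$$|\varphi_w(\sigma+\mathrm it)|^2=\frac{k^2}{(k+\sigma)^2+t^2}\cdot\frac{\sinh^2((k+\sigma)w/2)+\sin^2(tw/2)}{\sinh^2(kw/2)}.\tag{4.6}$$

Taking $\sigma=0$ and integrating against (2.4) gives (2.9). For fixed $k$ and $a$, $k\,r(w)^{k-2}/\sinh(kw/2)=2/w+O(1)$ on $(0,\theta)$. Thus

$$J(t)=4\lambda\int_0^\theta\sin^2(tw/2)\frac{dw}w+O(1)=2\lambda\log t+O(1).$$

From now on $a\le a_0$, so that $\theta\le C$, $\kappa\ge c$ and $\lambda\asymp\kappa^2$.

*Proof of (i).* By convexity, $r(w)\le1-w/\theta$. Hence $r(w)^{k-2}\le e^2e^{-\kappa w}$ and

$$J(t)\le C\kappa^2\int_0^\infty\sin^2(tw/2)e^{-\kappa w}\frac{dw}w=\frac C4\kappa^2\log(1+t^2/\kappa^2).$$

For $w\le1/\kappa\le\theta/2$, we have $-(\log r)'(w)\le\frac12\coth(\theta/4)\le C/\theta$. On this range, $r(w)^{k-2}\ge c$ and $\sinh(kw/2)\asymp kw$. It follows that

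$$J(t)\ge c\kappa^2\int_0^{|t|/\kappa}\sin^2(v/2)\frac{dv}v\ge c'\kappa^2\log(1+t^2/\kappa^2).$$

With $x=t/\kappa$, we get $\Lambda(t)\asymp(\theta^2+\log(1+x^2))/(\theta^2+x^2)$. Treating $|x|\le1$ and $|x|>1$ separately shows that this has the order of $H(x)$. On $\mathbb R^+$, $H$ decreases and $(1+x^2)H(x)$ increases. Since $\kappa\geq c$ and the errors are bounded, (A) follows. We also record that

$$1/\Lambda(t)\le C(1+t^2/\kappa^2).\tag{4.7}$$

*Proof of (ii).* It is enough to show that $|\partial_\theta J|\le CJ/\theta$. First, $|\partial_\theta\log\lambda|=\coth(\theta/2)\le C/\theta$. Next,

$$0\le\partial_\theta r=\frac{\sinh(w/2)}{2\sinh^2(\theta/2)}\le\frac{Cw}{\theta^2}.$$

For $k\ge3$, this gives $|\partial_\theta r^{k-2}|\le C\theta^{-1}e^{-\kappa w/2}$, and the integral is bounded as in (i). The upper limit of integration contributes only when $k=2$. Its contribution is

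$$4\lambda\sin^2(t/\kappa)/\sinh\theta\le C\theta^{-1}\kappa^2\min(1,t^2/\kappa^2)\le CJ/\theta .$$

*Proof of (iii).* The lower bound follows from the estimates in (i). For the upper bound, use $r(w)\le e^{-w/2}$ and $(2/k)\sinh(kw/2)\le we^{kw/2}$. They give $p_W(w)\le\lambda e^\theta w$. □

**4.5. Proof of Theorem 2.5.** *Proof of (ii).* Lemma 2.4 and Theorem 2.3 give $R_n(k,a)/\rho_n\to1$ uniformly. Put $x=\ell_n/\kappa$ and $N=n\kappa^{-2\beta-1}$. Relation (2.8) reads $x^{2\beta+1}/H(x)\asymp N$, so

$$x\asymp\min\big\{N^{1/(2\beta+1)},\ (N\log(e+N))^{1/(2\beta+3)}\big\}.$$

Since $\rho_n\asymp(\kappa x)^{-2\beta}$, the stated order follows.

*Proof of (i).* For $k=1$, formula (4.6) with $w=\theta$ gives

$$\frac1{\Lambda(t)}=\frac{1+t^2}{1+(a^{-2}-1)\sin^2(t\theta/2)}.$$

This is equivalent to formula (3.4) of Comte and Dion [2016]. Assumption (A) holds, and the periodic factor multiplying $1+t^2$ has mean $a$. Put $v(\ell)=a$ if $k=1$, and $v(\ell)=1/(2\lambda\log\ell)$ if $k\geq2$. By periodic averaging in the first case and by Lemma 2.4 in the second,

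$$\frac1{v(\ell)\ell^3}\int_0^\ell\frac{h(t/\ell)}{\Lambda(t)}dt\longrightarrow\int_0^1x^2h(x)dx\qquad(\ell\to\infty)$$

for every continuous $h$. So (2.5) yields

$$L\sim\frac{\beta\,v(\ell_n)\,\ell_n^{2\beta+3}}{\pi n(\beta+3)(2\beta+3)},\qquad\rho_n\sim\frac{\beta\,v(\ell_n)\,\ell_n^3}{3\pi n(\beta+3)}.$$

Hence $\log\ell_n\sim(\log n)/(2\beta+3)$ and $\rho_n\sim\mathfrak C\,(v(\ell_n)/n)^{2\beta/(2\beta+3)}$. Theorem 2.3 completes the proof. □

**4.6. Proof of Theorem 2.6.** The ratio is at least one by definition. By Theorem 2.5, it suffices to bound the risk by $(1+o(1))\rho_n$. All constants and terms $o(1)$ below are uniform over $k\ge2$, $a\le a_0$ and $f_T\in\mathcal W$.

*Step 1: the error in $\widetilde\theta$.* By (2.9), $\widetilde\Lambda(t)\ge1/(1+t^2)$. So $\|\widetilde f_m\|^2\le Cn^5$ for all $m\in\mathcal M_n$, and events of probability $O(n^{-7})$ may be discarded.

Let $\delta=\theta-\widetilde\theta=\min_{i\in I_1}W_i$. By Lemma 2.4(iii), the event $\kappa\delta\le n^{-1/2}\log^2n$ fails with probability at most $\exp(-c\log^3n)$. We work on this event, conditionally on the group $I_1$. Put $\omega_n=n^{-1/2}\log^{5/2}n$. Lemma 2.4(ii) gives

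$$\sup_t|\widetilde\Lambda(t)/\Lambda(t)-1|\le C\omega_n,$$

and clearly $|\widetilde S-S|\le\delta/2$.

Write $\varphi_w(\mathrm it)$ as the ratio of $\int_{-w/2}^{w/2}e^{(k+\mathrm it)u}du$ to $\int_{-w/2}^{w/2}e^{ku}du$. Differentiating gives $|\partial_w\varphi_w(\mathrm it)|\le k\coth(kw/2)\le k+2/w$. For a unit outside $I_1$, Lemma 2.4(iii) then implies

$$\begin{aligned}\mathbb E|\widetilde\varphi(t)-\varphi_W(\mathrm it)|^2&\le4\,\mathbb P(W\le2\delta)+\delta^2\,\mathbb E\big[(k+4/W)^2\mathbb 1_{W>2\delta}\big]\\&\le C\kappa^2\delta^2\log\frac e{\kappa\delta}\le C\omega_n^2.\end{aligned}\tag{4.8}$$

Let $\bar\ell$ be the largest cut-off in $\mathcal M_n$. From $\bar\ell\le CnH(\bar\ell/\kappa)$ and $\kappa\ge c$, we get $\bar\ell/\kappa\le C(n\log n)^{1/3}$. Thus $\omega_n(1+\bar\ell/\kappa)\to0$. By (2.8) and (4.2), the pair $m_0=(\lceil n\beta\rceil/n,\lceil\ell_n\rceil)$ belongs to $\mathcal M_n$ for large $n$. In particular $\bar\ell\ge\ell_n$.

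For $q=2,3$,

$$\mathbb E\widetilde\Phi_q(t)=f_T^*(t)\,e^{\mathrm it(\widetilde S-S)}\,\mathbb E\big[\overline{\widetilde\varphi(t)}\varphi_W(\mathrm it)\big]\big/\widetilde\Lambda(t).$$

By the Cauchy–Schwarz inequality, (4.7) and (4.8), we obtain for $|t|\le\bar\ell$

$$|\mathbb E\widetilde\Phi_q(t)-f_T^*(t)|\le C\omega_n(1+|t|/\kappa)|f_T^*(t)|,\qquad\mathbb E|\widetilde\varphi(t)|^2=(1+o(1))\Lambda(t).\tag{4.9}$$

Let $f^\circ$ have Fourier transform $\mathbb E\widetilde\Phi_q$ on $[-\bar\ell,\bar\ell]$ and $f_T^*$ elsewhere. Then

$$\|f^\circ-f_T\|^2\le C\omega_n^2\big(1+(\bar\ell/\kappa)^2\,\bar\ell^{-2\beta}\big)=o(\rho_n),\tag{4.10}$$

because $\bar\ell^{-2\beta}\le C\rho_n$ and $\rho_n\ge cn^{-2\beta/(2\beta+1)}$.

*Step 2: one good candidate.* The filter $K_0$ of $m_0$ satisfies $0\le 1-K_0(t)\le|t/\ell_n|^\beta$. It differs from $(1-|t/\ell_n|^\beta)_+$ by $o(1)$, uniformly in $t$. Also $|I_2|\sim n$ and $\int_0^{\ell_n+1}dt/(n\Lambda(t))\le C\rho_n$. By (4.9), (4.10) and the last assertion of Proposition 2.2,

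$$\mathbb E\|\widetilde f_{m_0}-f_T\|^2\le\big(\sqrt L\,\ell_n^{-\beta}+\|f^\circ-f_T\|\big)^2+\frac{1+o(1)}{2\pi n}\int\frac{K_0^2}\Lambda\le(1+o(1))\rho_n.\tag{4.11}$$

Moreover, $\operatorname{pen}(m_0)\le C\rho_n\ell_n^{-1/2}\log^7n=o(\rho_n)$ by (4.2).

*Step 3: the selection.* Condition also on the group $I_2$. Let $\ell$ be a cut-off of the collection, and let $h$ be real with $h^*$ supported in $[-\ell,\ell]$. Put

$$\nu(h)=\frac1{2\pi}\int\overline{h^*}\,\big(\widetilde\Phi_3-\mathbb E\widetilde\Phi_3\big).$$

This is the centred mean of $|I_3|$ independent copies of the real variable

$$\Psi=\frac1{2\pi}\int\overline{b(t)}\,e^{\mathrm it\widetilde S}dt,\qquad b=h^*\widetilde\varphi/\widetilde\Lambda .$$

We have $|\Psi|\le C\|h\|\sqrt\ell/\Lambda(\ell)$. Given $W$, the characteristic function of $\widetilde S$ has modulus at most $|f_T^*|$. Therefore, by (4.9),

$$\mathbb E\Psi^2\le\mathbb E\iint|b(t)b(s)f_T^*(t-s)|\,ds\,dt\le\mathbb E\|b\|^2\int_{-2\ell}^{2\ell}|f_T^*|\le C\|h\|^2\frac{\sqrt\ell}{\Lambda(\ell)}.$$

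Apply Theorem A.2 with $x=\log^2n$, and use $1\le\ell\le2n\Lambda(\ell)$. With probability at least $1-2e^{-\log^2n}$,

$$\nu(h)^2\le C\|h\|^2\frac{\sqrt\ell\,\log^6n}{n\Lambda(\ell)}.$$

By a union bound, outside an event that may be discarded, we have for all $m\in\mathcal M_n$

$$2|\nu(\widetilde f_m-\widetilde f_{m_0})|\le\frac C{\sqrt{\log n}}\Big(\|\widetilde f_m-\widetilde f_{m_0}\|^2+\operatorname{pen}(m)+\operatorname{pen}(m_0)\Big).\tag{4.12}$$

The criterion in (2.10) equals $\|\widetilde f_m-f^\circ\|^2-\|f^\circ\|^2-2\nu(\widetilde f_m)+\operatorname{pen}(m)$. Hence

$$\|\widetilde f_{\widehat m}-f^\circ\|^2+\operatorname{pen}(\widehat m)\le\|\widetilde f_{m_0}-f^\circ\|^2+\operatorname{pen}(m_0)+2\nu(\widetilde f_{\widehat m}-\widetilde f_{m_0}).$$

Insert (4.12), use the triangle inequality, and move the terms in $\widehat m$ to the left. This gives

$$\|\widetilde f_{\widehat m}-f^\circ\|^2\le(1+o(1))\big(\|\widetilde f_{m_0}-f^\circ\|^2+\operatorname{pen}(m_0)\big).$$

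Taking expectations and using (4.10) and (4.11) proves the theorem. □

**4.7. Proof of Proposition 2.7.** Let $s=\sigma+\mathrm it$ with $\sigma=\pm1/2$. By (4.6), $\mathbb E|\varphi_W(s)|^2\asymp\Lambda(t)$. By Lemma 2.1, $\widehat M(s)$ is unbiased. Since $|\xi|\le\theta/2$, Lemma 2.4 gives

$$\operatorname{Var}\widehat M(s)\le\frac{e^{\theta/2}\,\mathbb E[X^{2\sigma}]}{n\,\mathbb E|\varphi_W(s)|^2}\le C\,\mathbb E[X^{2\sigma}]\frac{1+t^2}{n\log(2+|t|)}.$$

On the line $\operatorname{Re}s=1/2$, the Mellin transforms of $\overline F$ and $f$ are $\mathbb E[X^s]/s$ and $\mathbb E[X^{s-1}]$. Both bounds follow from the Mellin–Plancherel formula and integration over $[-\ell,\ell]$. □

**4.8. Proof of Theorem 2.8.** *Proof of (i).* By (2.4), $p_W(w)=\lambda w(1+O(w))$ near zero, and $g$ is smooth. Let $u_n=n^{-1/2}(\log n)^{-1/4}$ and $N_i=W_i^{-1}\mathbb 1_{W_i>u_n}$. Then $\mathbb P(\min_iW_i\le u_n)\le Cnu_n^2\to0$. Moreover,

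$$n\delta_n^2\,\mathbb EN_1^2\to1,\qquad\delta_nN_i\le\delta_n/u_n\to0,\qquad n\delta_n|\mathbb EN_1-g(\theta)|\le Cn\delta_nu_n\to0 .$$

Lindeberg's theorem and Chebyshev's inequality give

$$\Delta_n:=\delta_n\sum_i\big(W_i^{-1}-g(\theta)\big)\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad\delta_n^2\sum_iW_i^{-2}\xrightarrow P1,\qquad\max_i\frac{\delta_n}{W_i}\xrightarrow P0.\tag{4.13}$$

Since $\theta-V_{\max}=O_P(n^{-1/2})$, we also have $n\delta_n(g(V_{\max})-g(\theta))=o_P(1)$.

Fix a real $x$. With probability tending to one, $\theta+x\delta_n>V_{\max}$. In that case, by monotonicity in (2.11), $\widehat\theta\le\theta+x\delta_n$ holds exactly when

$$\delta_n\sum_i\Big(\frac1{W_i+x\delta_n}-g(V_{\max})\Big)\le0.$$

By (4.13), the left side is $\Delta_n-x+o_P(1)$. Applying this on arbitrarily fine finite grids of values of $x$ shows that $(\widehat\theta-\theta)/\delta_n=\Delta_n+o_P(1)$. Since $da/d\theta=(1-a^2)/2$, the delta method gives (i).

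*Proof of (ii).* The density of the $k$ readings of one unit is

$$(2a)^{-k}\,W_+\int_{-1/2}^{1/2}f_T(S+vW)\,e^{-k(S+vW)}dv.$$

Replace $\theta$ by $\theta+\delta$, where $\delta=x\delta_n$. Then $W$ becomes $W+\delta$, and $S$ moves by $O(\delta)$. As $\log f_T$ is Lipschitz, the likelihood ratio of one unit has the form

$$\mathcal R=(1+\delta/W)_+(1+\delta\zeta),$$

where the variable $\zeta$ depends on $n$ but is bounded uniformly in $n$. We have $\mathbb E_\theta\mathcal R=\mathbb P_{\theta+\delta}(V<\theta)=1-O(\delta^2)$. The negative part of $1+\delta/W$ has expectation at most $|\delta|\,\mathbb E[W^{-1}\mathbb 1_{W<|\delta|}]=O(\delta^2)$. Expanding $\mathcal R$ therefore gives

$$\delta\,(g(\theta)+\mathbb E\zeta)=O(\delta^2).$$

Since $n\delta^2\to0$, it follows that $\sum_i\log(1+\delta\zeta_i)=-n\delta g(\theta)+o_P(1)$. By (4.13), $\sum_i\log(1+\delta/W_i)=\delta\sum_iW_i^{-1}-x^2/2+o_P(1)$. The log-likelihood ratio is thus $x\Delta_n-x^2/2+o_P(1)$. □

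**4.9. Proof of Theorem 3.1.** Translating the errors does not change $\Lambda$. We may therefore assume that $f_\varepsilon(u)=u^{\gamma_0-1}(\theta-u)^{\gamma_1-1}Q_1(u)$ on $[0,\theta]$, with $Q_1$ smooth and positive. For $k=1$, integration by parts gives $\Lambda(t)\le C(1+t^2)^{-\gamma}$, and Lemma 4.1 gives the lower bound.

Let $k\ge2$. The vector $D$ determines the ordered distances $0=d_1\le\dots\le d_k=\theta-w$ from the smallest error to each error. Given $D$, the smallest error divided by $w$ has a density $h_D$ on $[0,1]$ proportional to $\prod_jf_\varepsilon(wv+d_j)$. Thus $|\phi_D(t)|=|h_D^*(tw)|$.

The function $h_D$ is the product of two factors. One is a nonnegative polynomial of fixed degree, divisible by $v^{\gamma_0-1}(1-v)^{\gamma_1-1}$. The other is bounded above and below by positive constants and has bounded derivatives. Since $\int h_D=1$ and all norms on polynomials of fixed degree are equivalent, each derivative of $h_D$ is bounded uniformly in $D$. Integration by parts gives, uniformly in $D$ and $x\ge1$,

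$$x^\gamma|h_D^*(x)|=\big|h_D^{(\gamma-1)}(1)e^{\mathrm ix}-h_D^{(\gamma-1)}(0)\big|+O(1/x).\tag{4.14}$$

The density of $w$ is at most $k(k-1)\int_0^wf_\varepsilon(u)f_\varepsilon(u+\theta-w)du\le Cw^{\gamma_0+\gamma_1-1}$. So, for $t\ge0$,

$$\Lambda(t)\le C\int_0^\theta\frac{w^{\gamma_0+\gamma_1-1}}{(1+tw)^{2\gamma}}\,dw.$$

For the reverse bound, keep only the configurations with $w\le\theta/4$ and $d_2,\dots,d_{k-1}\in[\theta/4,\theta/2]$. On this set, the density of the configuration has order $w^{\gamma_0+\gamma_1-1}$, and $h_D(v)\asymp v^{\gamma_0-1}(1-v)^{\gamma_1-1}$. At least one of the two real derivatives in (4.14) is then bounded away from zero, so the main term is at least $c|\sin x|$. For a large constant $C_1$,

$$\Lambda(t)\ge c\,t^{-2\gamma}\int_0^{\theta/4}w^{|\gamma_0-\gamma_1|-1}\,\mathbb 1_{\{tw\ge C_1,\ |\sin tw|\ge1/2\}}\,dw.$$

As $t\to\infty$, both bounds have order $t^{-2\gamma}\log t$ if $\gamma_0=\gamma_1$, and $t^{-2\gamma}$ otherwise. Finally, $\Lambda$ is continuous, and it is positive because $|\phi_D(t)|\ge\cos(1/2)$ when $|t|w\le1$. So (A) holds, and Theorem 2.3 gives the rates. □

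**4.10. Proof of Theorem 3.2.** *Proof of (i).* For $d\in\mathbb R^{k-1}$, put $h_d(u)=f_\varepsilon(u)\prod_{j=2}^kf_\varepsilon(u+d_j)$. Then

$$\Lambda(t)\le\mathbb E|\phi_D(t)|=\int|h_d^*(t)|\,\mathrm dd\le\frac12\iint|h_d(u+\pi/t)-h_d(u)|\,du\,\mathrm dd.$$

The last integral is the $\mathbb L^1$ distance between $f_\varepsilon^{\otimes k}$ and its diagonal translate. It is at most $k\|f_\varepsilon(\cdot+\pi/t)-f_\varepsilon\|_1\le C/|t|$. Lemma 4.1 with $\Gamma(t)=C(1+t^2)^{-1/2}$ gives (i).

*Proof of (ii).* We construct the density on $[0,2]$. An affine map to $[\log(1-a),\log(1+a)]$ only rescales the argument of $\Lambda$. Let $x_j=2-1/j$, and with a normalizing constant $c_0$ put

$$f_\varepsilon(u)=c_0\Big(e^{-u}\mathbb 1_{[0,1]}(u)+\sum_{j\ge2}\frac1{10j^2}\mathbb 1_{[x_j,\,x_j+8^{-j}]}(u)\Big).$$

This density has bounded variation. The Fourier transform of the first term in parentheses has modulus between $(1-e^{-1})(1+t^2)^{-1/2}$ and $(1+e^{-1})(1+t^2)^{-1/2}$. That of the sum has modulus at most $0.2\,(1+t^2)^{-1/2}$. Hence $|f_\varepsilon^*(t)|\asymp(1+|t|)^{-1}$, and Theorem 2.3 gives the rate for $k=1$.

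Let $k=2$ and $j\ge3$, and suppose that $D=\varepsilon_2-\varepsilon_1$ lies in $(x_{j-1}+8^{1-j},x_j)$. Then $\varepsilon_2\ge x_j$ and $\varepsilon_1\in(0,1/2)$. The conditional density of $\varepsilon_2$ is therefore proportional to $f_\varepsilon(u)e^{-u}\mathbb 1_{u\ge x_j}$. It gives mass at least $7/8$ to $[x_j,x_j+8^{-j}]$, so

$$|\phi_D(t)|\ge\tfrac78\cos(1/2)-\tfrac18\ge\tfrac12\qquad\text{for }|t|\le8^j.$$

The interval for $D$ has length at least $1/(2j^2)$, and the density of $D$ on it is at least $cj^{-2}8^{-j}$. Taking the smallest admissible $j$, we obtain

$$\Lambda(t)\ge\frac c{(1+|t|)\log^4(2+|t|)}.$$

Proposition 2.2 with $\ell=(n/\log^4n)^{1/(2\beta+2)}$ gives the bound. □

## Appendix

**Theorem A.1 (van Trees inequality; see Gill and Levit [1995]).** *Let $(p_b)$ be probability densities with respect to a $\sigma$-finite measure, affine in a parameter $b$ ranging over a compact interval, with Fisher information at most $\mathcal I$. Let $b$ have a $C^1$ prior density that vanishes at both endpoints and has Fisher information $\mathcal J<\infty$. Every estimator $\widehat b$ based on $n$ independent draws from $p_b$ satisfies $\mathbb E(\widehat b-b)^2\ge(n\mathcal I+\mathcal J)^{-1}$.*

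**Theorem A.2 (Bernstein's inequality).** *Let $\Psi_1,\dots,\Psi_N$ be i.i.d. real variables with $|\Psi_1|\le M$ and $\mathbb E\Psi_1^2\le v$. For $x>0$, with probability at least $1-2e^{-x}$,*

$$\Big|\frac1N\sum_{i=1}^N\Psi_i-\mathbb E\Psi_1\Big|\le\sqrt{\frac{2vx}N}+\frac{2Mx}N.$$

## References

D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56(1):36–67, 2020.

L. Birgé. Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.*, 8:285–298, 1999.

S. Brenner Miguel, F. Comte, and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.*, 15(1):3551–3573, 2021.

S. Brenner Miguel, J. Johannes, and M. Siebel. Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423, 2023.

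S. Brenner Miguel and N. Phandoidaen. Multiplicative deconvolution in survival analysis under dependency. arXiv:2107.05267, 2021.

J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

F. Comte and C. Dion. Nonparametric estimation in a multiplicative censoring model with symmetric noise. *J. Nonparametr. Stat.*, 28(4):768–801, 2016.

F. Comte and J. Kappus. Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.*, 140:31–46, 2015.

A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Ann. Statist.*, 36(2):665–685, 2008.

A. Delaigle and A. Meister. Density estimation with heteroscedastic error. *Bernoulli*, 14(2):562–579, 2008.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19(3):1257–1272, 1991.

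R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

P. Groeneboom and G. Jongbloed. Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555, 2025.

P. Groeneboom and T. Ketelaars. Estimators for the interval censoring problem. *Electron. J. Stat.*, 5:1797–1845, 2011.

P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel, 1992.

J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516, 2026.

T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.*, 65(2):139–165, 1998.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16:120–133, 1980.

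E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421, 1939.

B. Sinha, T. K. Nayak, and L. Zayatz. Privacy protection and quantile estimation from noise multiplied data. *Sankhya B*, 73(2):297–315, 2011.

Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika*, 76(4):751–761, 1989.

M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*, 43(1):113–122, 1972.
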